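\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Polynomial Dependence on the Dimension in Chernoff Bounds\\ for Markov Chains in Spaces of Type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{Y_i\}$ be a finite stationary reversible Markov chain with absolute spectral gap at least $\delta$, and let $f_1,\ldots,f_n$ be mean-zero functions into the unit ball of a $k$-dimensional normed space. If the space has bounded type $2$ constant, a theorem of Rao gives $\E\|f_1(Y_1)+\cdots+f_n(Y_n)\|=O(\sqrt{n/\delta}+k/\delta)$, while independent sums are $O(\sqrt n)$ in every dimension. We show that a power of $k$ is necessary. For each $2<q<\infty$ we construct spaces, with type $2$ and cotype $q$ constants bounded in terms of $q$, in which a sum along the random walk on a $16$-regular expander grows linearly for $\Omega_q(k^{(q-2)/(2q-2)})$ steps. More generally, for all $n$, $k$ and $\delta\leq 1/2$, the largest expected norm in spaces with these type and cotype bounds is
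\[
\min\left\{n,\ \sqrt{n/\delta}\,\bigl(1+k/(\delta n)\bigr)^{1/2-1/q}\right\},
\]
up to constants depending on $q$ and a factor $(\log 2k)^{1/2-1/q}$ in the upper bound.
\end{abstract}

\section{Introduction}

A sum of $n$ independent, centered and bounded real random variables has size $O(\sqrt n)$, and the Chernoff bound says that larger values have Gaussian tails. For $d\times d$ matrices the same is true at the cost of a factor $d$ in the probability~\cite{AW02,T12}, and Naor~\cite{N12} gave a version for Banach spaces whose modulus of smoothness is quadratic. When the summands are independent, a weaker property than smoothness suffices.

\begin{definition}
Let $(X,\|\cdot\|)$ be a normed space and $2\leq q<\infty$. The type $2$ constant $T_2(X)$ and the cotype $q$ constant $C_q(X)$ are the least numbers such that, for all finite sequences $(x_j)$ in $X$ and independent uniform signs $\eps_j$,
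\[
\frac{1}{C_q(X)}\Bigl(\sum_j\|x_j\|^q\Bigr)^{1/q}\leq\Bigl(\E\Bigl\|\sum_j\eps_jx_j\Bigr\|^2\Bigr)^{1/2}\leq T_2(X)\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\]
\end{definition}

By symmetrization and the bounded differences inequality, a sum of $n$ independent centered vectors in the unit ball of $X$ has norm greater than $(2T_2(X)+u)\sqrt n$ with probability at most $e^{-u^2/2}$. The dimension plays no role.

Independence can also be relaxed. Let $\{Y_i\}$ be a stationary Markov chain on $[N]$ with transition matrix $A$ and stationary measure $\mu$. Put $E_\mu=\one\mu^*$ and $\lambda(A)=\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}$. Throughout, $\lambda<1$ is an upper bound for $\lambda(A)$ and $\delta=1-\lambda$. We call $f:[N]\to X$ \emph{admissible} if $\E_\mu f=0$ and $\|f(v)\|\leq1$ for all $v$, and we write
\[
S_n=f_1(Y_1)+\cdots+f_n(Y_n).
\]
For scalars, the work that began with Gillman~\cite{G98} (see~\cite{LP04,FJS21}) shows that the Chernoff bound survives with $n/\delta$ in place of $n$. The same holds for matrices~\cite{GLSS18,NSW24} and for $L_p$ with $2\leq p<\infty$~\cite{NRR20}. Rao recently proved a bound that applies to every norm.

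\begin{theorem}[Rao~\cite{R25}]\label{thm:rao}
Let the chain be reversible, let $X$ be a real normed space of dimension $k$, and let $f_1,\ldots,f_n$ be admissible. Put $L=\E\|\sum_{i,v}g_v^{(i)}f_i(v)\|$, where the $g_v^{(i)}$ are independent centered Gaussians of variance $\mu_v$. Then, for a universal constant $C$,
\[
\E\|S_n\|\leq\frac{CL}{\sqrt\delta}+\frac{Ck}{\delta}.
\]
\end{theorem}

Rao lowers $k$ to $d$ for $d\times d$ matrices and to $\log k$ for $\ell_\infty^k$, and asks whether the additive term can be removed. It cannot be removed literally, for a reason unrelated to dependence: if $n=1$ and $f_1$ is uniform on the vectors $\pm e_j$ of $\ell_\infty^k$, then $L\to0$ as $k\to\infty$. To isolate the effect of the chain, note that $L\leq T_2(X)\sqrt n$, so that Theorem~\ref{thm:rao} gives
\begin{equation}\label{eq:raotype}
\E\|S_n\|\leq CT_2(X)\sqrt{n/\delta}+Ck/\delta.
\end{equation}
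Here the last term is unnecessary for independent variables. How much of it does a Markov chain need?

It needs some of it. Cheng and Wang~\cite{CW26} recently embedded expanders of large girth coarsely into a super-reflexive space. It follows readily from their Proposition~4.6 that, in spaces with bounded type $2$ constant, sums along expander walks can grow linearly for an unbounded number of steps. In that construction the dimension $k$ is the number of vertices, and the number of steps obtained is less than the girth, hence $O(\log k)$. We know of no earlier result that excludes a polylogarithmic dependence on $k$ in~\eqref{eq:raotype}.

Our main result shows that the dependence is polynomial, even if the cotype is bounded as well. Below, $K_q$ is a constant that depends only on $q$.

\begin{theorem}\label{thm:linear}
Let $2<q<\infty$ and $k\geq K_q$. There are a $k$-dimensional normed space $X$ with $T_2(X),C_q(X)\leq K_q$, an integer $N$, and a function $f:[N]\to X$, admissible for the uniform measure, with the following property. For every $\lambda\in(0,1)$ there is a stationary reversible chain on $[N]$, with uniform stationary measure and $\lambda(A)\leq\lambda$, such that
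\[
\E\|f(Y_1)+\cdots+f(Y_n)\|\geq\frac{n}{K_q}\qquad\text{for all } n\leq\frac{k^{(q-2)/(2q-2)}}{K_q\log(1/\lambda)}.
\]
For $\lambda=1/2$ the chain is the simple random walk on a $16$-regular multigraph.
\end{theorem}

The exponent tends to $1/2$ as $q\to\infty$. If the functions may depend on time, as they do in Theorem~\ref{thm:rao}, the example gives a lower bound for every $n$. Define
\[
\Psi_q(n,k,\delta)=\min\left\{n,\ \sqrt{\frac n\delta}\Bigl(1+\frac{k}{\delta n}\Bigr)^{\frac12-\frac1q}\right\}.
\]

\begin{theorem}\label{thm:lower}
Let $2<q<\infty$, $n,k\geq1$ and $\lambda\in[1/2,1)$. There are a $k$-dimensional normed space $X$ with $T_2(X),C_q(X)\leq K_q$, a finite stationary reversible chain with $\lambda(A)\leq\lambda$, and admissible $f_1,\ldots,f_n$ such that
$\E\|S_n\|\geq\Psi_q(n,k,\delta)/K_q$.
\end{theorem}

This is optimal up to replacing $k$ by $k\log 2k$. In particular, for fixed $\lambda$ the exponent in Theorem~\ref{thm:linear} cannot be increased.

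\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:rao}, with or without reversibility, there is a universal constant $C$ such that
\begin{equation}\label{eq:upper1}
\E\|S_n\|\leq\frac{CL}{\sqrt\delta}+\frac{CT_2(X)\sqrt{k\log 2k}}{\delta},
\end{equation}
and, for every $2\leq q<\infty$,
\begin{equation}\label{eq:upper2}
\E\|S_n\|\leq CT_2(X)C_q(X)\,\Psi_q(n,k\log 2k,\delta).
\end{equation}
\end{theorem}

To build the example, we take a random expander on $e^{O(\ell)}$ vertices and give each vertex a Gaussian vector whose dimension is only polynomial in $\ell$. The norm tests a vector against sums of these vectors along disjoint paths with at most $\ell$ vertices. A short random walk spends a constant fraction of its time on one such path, so its sum is large. The difficulty is to show that no Rademacher sum, whatever its coefficients, profits from these exponentially many tests. For each Rademacher sum we find a forest of polynomial size that contains the frequently used parts of the tests. We use chaining inside the forest and hypercontractivity outside it.

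The norm is modelled on the $q$-variation spaces of Pisier and Xu~\cite{PX87}, with paths in place of intervals as in the James tree space~\cite{J74}. The plan of comparing a Rademacher sum with a Hilbert-valued version of the norm is also theirs. The reduction of dimension is the one behind~\cite{JL84,CT05}, and our use of local sparsity in random graphs follows~\cite{ABLT06,MN15}.

\subsection{Consequences and comparisons}

\paragraph*{Tail bounds:} Since $\|S_n\|\leq n$, the sum in Theorem~\ref{thm:linear} has norm at least $n/(2K_q)$ with probability at least $1/(2K_q)$. Suppose that $\Pr[\|S_n\|\geq u\sqrt n]\leq\phi(k)e^{-cu^2}$ whenever $\lambda(A)\leq1/2$ and $T_2(X),C_q(X)\leq K_q$. Then for large $k$ we have $\phi(k)\geq\exp(c'k^{(q-2)/(2q-2)})$, with $c'=c'(c,q)>0$. In the matrix bound of~\cite{GLSS18} the corresponding factor is polynomial.

\paragraph*{The additive term:} For bounded $T_2(X)$, inequality~\eqref{eq:upper1} lowers Rao's $k$ to $\sqrt{k\log 2k}$. It cannot be lowered below the order of $\sqrt k$, however large a constant $C_0$ is put in front of $L$. Indeed, take $n=\lfloor k/(R\delta)\rfloor$ in Theorem~\ref{thm:lower}, where $R=R(q,C_0)$ is a large constant. Since $L\leq K_q\sqrt n$, for large $k$ we get $\E\|S_n\|\geq C_0L/\sqrt\delta+c(q,C_0)\sqrt k/\delta$.

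\paragraph*{Smooth spaces:} Let $\rho_X(\tau)=\sup\{\frac12(\|x+\tau y\|+\|x-\tau y\|)-1:\|x\|=\|y\|=1\}$. Under the hypothesis of~\cite{N12}, a standard martingale argument gives the following bound, which we prove for comparison.

\begin{proposition}\label{prop:smooth}
In the setting of Theorem~\ref{thm:rao}, if $\rho_X(\tau)\leq s\tau^2$ for all $\tau>0$, then $\E\|S_n\|\leq C(s)\sqrt{n\log(2k)/\delta}$.
\end{proposition}

Thus smoothness and type $2$, which give the same Chernoff bound for independent sums, are far apart for Markov chains. At a fixed gap, linear growth lasts $O(\log k)$ steps under the first hypothesis. Under the second it can last $k^{1/2-\eta}$ steps, with a type constant that depends only on $\eta>0$.

\subsection{Future work}

Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by at most a factor of order $(\log 2k)^{1/2-1/q}$, and we have not closed this gap. We expect the lower bound to be the truth. We also do not know whether Theorem~\ref{thm:lower} holds with $f_1=\cdots=f_n$ for all $n$, or what the rates are under type $p<2$.

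\section{Preliminaries}

All normed spaces are real, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ if $a\leq Cb$. In Section~\ref{sec:lower} the constant may depend on $q$. Elsewhere it is universal.

We use Kahane's inequality: for any seminorm and $1\leq p<\infty$, one has $(\E\|\sum\eps_jx_j\|^p)^{1/p}\leq C(p)\,\E\|\sum\eps_jx_j\|$. The type $2$ inequality holds with the same constant when the signs are replaced by standard Gaussians. An $\ell_2$-sum of spaces with $T_2,C_q\leq K$ again has $T_2,C_q\leq K$, by Minkowski's inequality. See~\cite{LT91} for background.

Suppose that the pairs of uniform signs $(\eps_j,\eta_j)$ are independent and $\E\eps_j\eta_j=\rho\in[0,1]$. Bonami's inequality~\cite{B70} states that for every real function $h$,
\begin{equation}\label{eq:bonami}
\bigl\|\E[h(\eps)\mid\eta]\bigr\|_{L_2}\leq\|h(\eps)\|_{L_{1+\rho^2}}.
\end{equation}

By John's theorem (see~\cite{TJ89}), a $k$-dimensional normed space can be identified with $\R^k$ so that $|x|\leq\|x\|\leq\sqrt k|x|$ and $I=\sum_jc_jy_jy_j^*$, where $\|y_j\|=1$, $c_j\geq0$ and $\sum c_j=k$. A standard Gaussian vector $g$ then has the law of $\sum\sqrt{c_j}\,g_jy_j$, so
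\begin{equation}\label{eq:john}
\E\|g\|\leq T_2(X)\sqrt k.
\end{equation}

\subsection{Chaining}

For the upper bound we need Talagrand's comparison theorem, which combines the generic chaining tail bound with the majorizing measures theorem.

\begin{theorem}[see Chapter 2 of~\cite{T21}]\label{thm:tal}
Let $\xi$ be a random vector in $\R^k$ and let $Q$ be positive definite. Suppose that $\Pr[|\langle u,\xi\rangle|\geq t]\leq2\exp(-t^2/(4\langle u,Qu\rangle))$ for all $u\neq0$ and $t>0$. Then $(\E\|\xi\|^2)^{1/2}\lesssim\E\|Q^{1/2}g\|$ for every norm.
\end{theorem}

The lower bound uses only elementary chaining. Let $\xi_1,\ldots,\xi_K$ be real Rademacher sums of variance at most $t^2$, not necessarily independent. Since $\E\exp(\xi_i^2/(4t^2))\leq\sqrt2$, Jensen's inequality gives, for $m\leq K$,
\begin{equation}\label{eq:top}
\E\max_{|J|=m}\sum_{i\in J}|\xi_i|\lesssim mt\sqrt{1+\log(K/m)}.
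\end{equation}

Let $F$ be a finite rooted forest. A \emph{vertical path} joins a vertex to itself or to one of its descendants. We identify paths with their vertex sets, so ``disjoint'' means vertex-disjoint. For $z:V(F)\to\R$ we write $z(\gamma)=\sum_{v\in\gamma}z(v)$. The first of the next two lemmas is classical.

\begin{lemma}\label{lem:hit}
If a family of vertical paths contains at most $\nu$ pairwise disjoint members, then some set of at most $\nu$ vertices meets every member.
\end{lemma}
\begin{proof}
Take a member whose top vertex is deepest. Every member that meets it contains this vertex. Select the vertex, discard the members containing it, and repeat. The members taken are disjoint.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\emptyset=U_0\subseteq U_1\subseteq\cdots\subseteq U_I\subseteq V(F)$. To each $0\leq i<I$ and $c\in U_{i+1}$ one can assign two vertical paths $\beta_i(c),\beta_i'(c)$, possibly empty, that avoid $U_i$ and have the following property. Put $\Delta_i(z,c)=\max\{|z(\beta_i(c))|,|z(\beta'_i(c))|\}$. Then for every $z$ and every vertical path $\gamma$,
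\[
|z(\gamma)|\leq2\sum_{i<I}\max_{c\in\gamma\cap U_{i+1}}\Delta_i(z,c)+2\max\{|z(\beta)|:\beta\text{ vertical},\ \beta\cap U_I=\emptyset\},
\]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
Let $\tau_i(v)$ be the longest path that starts at $v$, moves towards the root and avoids $U_i$. It is empty if $v\in U_i$. Put $\pi_i(v)=\tau_i(v)\setminus\tau_{i+1}(v)$. If $c$ is the first vertex of $U_{i+1}$ on the way from $v$ to the root, $v$ included, then $\pi_i(v)=\tau_i(c)$. If there is no such vertex, then $\pi_i(v)$ is empty. Write $v^+$ for the parent of $v$, and let $\tau_i(v^+)$ and $\pi_i(v^+)$ be empty when $v$ is a root. Define $\beta_i(c)=\pi_i(c)$ and $\beta_i'(c)=\pi_i(c^+)$.

If $\gamma$ has bottom vertex $v$ and top vertex $u$, then
\[
z(\gamma)=z(\tau_0(v))-z(\tau_0(u^+))=\sum_{i<I}\bigl[z(\pi_i(v))-z(\pi_i(u^+))\bigr]+z(\tau_I(v))-z(\tau_I(u^+)).
\]
If $\gamma$ avoids $U_{i+1}$, then $\pi_i(v)=\pi_i(u^+)$. Otherwise $\pi_i(v)=\beta_i(c)$ and $\pi_i(u^+)=\beta_i'(c')$, where $c$ is the lowest and $c'$ the highest vertex of $\gamma\cap U_{i+1}$.
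\end{proof}

The useful feature of this bound is that disjoint paths use different vertices $c$ at each level.

\section{Proof of Theorems~\ref{thm:linear} and~\ref{thm:lower}}\label{sec:lower}

Fix $q>2$, and let $\ell$ be an integer that is sufficiently large in terms of $q$. Let $M$ be the least power of $2$ with $M^{1-2/q}\geq\ell$, and put
\[
D=M\ell,\qquad\kappa=\sqrt{\ell/M},\qquad N=10^{100\ell}.
\]
The space will have dimension $D$ and the chain will have $N$ states. We have
\begin{equation}\label{eq:par}
M\kappa^q=\ell^{q/2}M^{1-q/2}\leq1,\qquad\ell\leq M\leq2\ell^{q/(q-2)},\qquad3M^3\ell\leq\sqrt N.
\end{equation}

\subsection{The graph}

Eight permutations $\varphi_1,\ldots,\varphi_8$ of $[N]$ define a $16$-regular multigraph $G$, with one edge $\{v,\varphi_j(v)\}$ for each pair $(v,j)$. Let $P$ be the matrix of its simple random walk.

\begin{lemma}\label{lem:graph}
The permutations can be chosen so that $\lambda(P)\leq1/2$ and so that deleting at most $\sqrt N$ vertices leaves a simple graph $G'$ with the following properties. It has no cycle of length at most $10\ell$, and each of its subgraphs $H$ with at most $\sqrt N$ vertices satisfies
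\begin{equation}\label{eq:sparse}
|E(H)|-|V(H)|\leq|V(H)|/(10\ell).
\end{equation}
\end{lemma}
\begin{proof}
Choose the permutations independently and uniformly. By Friedman's theorem~\cite{F08}, with probability $1-o(1)$ all nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{15}+1/10<8$. For $s\leq\sqrt N$ and $t\geq s$, the expected number of $s$-sets that span at least $t$ edges is at most
\[
\binom Ns\binom{8s}{t}(s/N)^t\leq700^sN^{-(t-s)/2}.
\]
If $t-s>s/(10\ell)$ this is at most $0.007^s$, so~\eqref{eq:sparse} fails with probability less than $0.01$. Taking $t=s$, the expected number of vertices on cycles of length at most $10\ell$, loops and double edges included, is at most $\sum_{s\leq10\ell}s\,700^s\leq10^{40\ell}=o(\sqrt N)$. Delete these vertices.
\end{proof}

A \emph{short path} is a simple path in $G'$ with between $1$ and $\ell$ vertices. There are at most $16^\ell N=e^{O(\ell)}$ of them. The next lemma lets us treat any small collection of short paths as a forest.

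\begin{lemma}\label{lem:forest}
Given $1\leq h\leq M^3$ short paths, there is a rooted forest $F\subseteq G'$ that contains all their vertices and satisfies the following.
\begin{enumerate}
\item[(a)] $V(F)$ is a union of at most $3h$ short paths.
\item[(b)] Every vertical path of $F$ is short.
\item[(c)] For every short path $\gamma$ in $G'$, the set $\gamma\cap V(F)$ is a disjoint union of at most $8$ vertical paths.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be the union of the given paths, as a graph. It has at most $h$ components, so $|E(H)|-|V(H)|\geq-h$. As long as some short path has two distinct endpoints in $H$, but no edge or interior vertex in $H$, add it to $H$. Each addition increases $|E(H)|-|V(H)|$ by one. After $2h$ additions we would have $|V(H)|\leq3h\ell\leq\sqrt N$ and $|E(H)|-|V(H)|\geq h$, contrary to~\eqref{eq:sparse}. So the process stops earlier. When it does, any two vertices of $H$ that occur successively along a short path $\gamma$ are joined along $\gamma$ by an edge of $H$. Hence $\gamma\cap V(H)$ is empty or is a short path of $H$.

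We claim that every subgraph $H'$ of $H$ has a set of edges whose removal leaves a forest and which includes at most one edge of each short path of $H'$. We use induction on the number of vertices. If a vertex $v$ has degree at most one, the set for $H'-v$ works for $H'$.

Otherwise $H'$ contains a path $\Pi$ with $2\ell$ vertices, all of degree two. If a component of $H'$ is a cycle, this follows from the girth. If not, the edges split into $t$ threads, whose interior vertices have degree two and whose ends lie among the $b$ vertices of larger degree. Then $t-b=|E(H')|-|V(H')|$ and $3b\leq2t$, so $t\leq3|V(H')|/(10\ell)$ by~\eqref{eq:sparse}. As $|E(H')|\geq|V(H')|$, some thread has at least $10\ell/3\geq2\ell+1$ edges, and its interior contains the required $\Pi$.

Take the set for $H'-\Pi$ together with the middle edge $e$ of $\Pi$. Its removal leaves a forest with two pendant paths attached, which is again a forest. A short path through $e$ stays in $\Pi$. A short path that avoids $e$ can meet $\Pi$ only in an initial and a final segment, and the rest of it is a single path of $H'-\Pi$. This proves the claim.

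Remove such a set from $H$ and root each component. Then detach from its parent every vertex whose depth is a positive multiple of $\ell$, and make it a root. The resulting forest $F$ satisfies (a) and (b). A short path of $H$ splits into at most two paths under the first removal, and each of these is a disjoint union of at most two vertical paths. Each vertical path splits into at most two under the second removal. This gives (c).
\end{proof}

\subsection{The norm}

Given vectors $w_1,\ldots,w_N\in\R^D$, write $w_\gamma=\sum_{v\in\gamma}w_v$, and $Wb=\sum_vb_vw_v$ for $b\in\R^N$.

\begin{lemma}\label{lem:vectors}
The vectors can be chosen so that the following hold with a universal constant $C$. If $\Gamma$ is a union of at most $M$ short paths, $x\in\R^D$, and $b$ is supported on $\Gamma$, then
\begin{equation}\label{eq:bessel}
\sum_{v\in\Gamma}\langle x,w_v\rangle^2\leq C|x|^2\qquad\text{and}\qquad|Wb|^2\leq C|b|^2.
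\end{equation}
For every $v\in[N]$ and every short path $\gamma$,
\begin{equation}\label{eq:detect}
|w_v|\leq2\qquad\text{and}\qquad|\langle w_v,w_\gamma\rangle-\one_{v\in\gamma}|\leq C\kappa.
\end{equation}
\end{lemma}
\begin{proof}
Let the $w_v$ be independent with law $\mathcal N(0,I/D)$. Both parts of~\eqref{eq:bessel} bound the operator norm of the matrix with columns $(w_v)_{v\in\Gamma}$. Since $|\Gamma|\leq D$, this norm exceeds $2+t$ with probability at most $e^{-Dt^2/2}$. There are $e^{O(M\ell)}=e^{O(D)}$ sets $\Gamma$, so a large constant $t$ suffices.

There are $e^{O(\ell)}$ pairs $(v,\gamma)$. By the chi-square tail bound, with probability $1-o(1)$ we have $\bigl||w_v|^2-1\bigr|=O(\sqrt{\ell/D})=O(M^{-1/2})$ for all $v$, and $M^{-1/2}\leq\kappa$. Given $w_v$ with $|w_v|\leq2$, the variable $\langle w_v,w_{\gamma\setminus\{v\}}\rangle$ is a centered Gaussian of variance at most $4/M$. Its absolute value exceeds $t\kappa$ with probability at most $2e^{-t^2\ell/8}$. A union bound gives~\eqref{eq:detect}.
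\end{proof}

Fix such vectors. It is convenient to define the norm on finite sequences $\x=(x_j)$ in $\R^D$, a single vector being a sequence of length one. Put
\[
|\x|=\Bigl(\sum_j|x_j|^2\Bigr)^{1/2},\qquad\sigma_\x(\gamma)=\Bigl(\sum_j\langle x_j,w_\gamma\rangle^2\Bigr)^{1/2}.
\]
For $1\leq m\leq M$, with maxima taken over $m$ disjoint short paths $\gamma_1,\ldots,\gamma_m$, let
\[
s_m(\x)=\max\min_{i\leq m}\sigma_\x(\gamma_i),\quad
a_m(\x)=\max\frac1m\sum_{i\leq m}\sigma_\x(\gamma_i),\quad
r_m(\x)=\max\Bigl(\frac1m\sum_{i\leq m}\sigma_\x(\gamma_i)^2\Bigr)^{1/2}.
\]
All three are nonincreasing in $m$. Define
\[
\|\x\|=\Bigl(|\x|^q+\sum_{m=1}^Ma_m(\x)^q\Bigr)^{1/q}.
\]
On single vectors each $a_m$ is a seminorm, so $X_\ell=(\R^D,\|\cdot\|)$ is a normed space.

The $i$th largest value of $\sigma_\x$ on a disjoint family is at most $s_i(\x)$. Therefore $s_m^2\leq a_m^2\leq r_m^2\leq(s_1^2+\cdots+s_m^2)/m$, and Hardy's inequality with exponent $q/2>1$ gives
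\begin{equation}\label{eq:hardy}
\sum_ms_m(\x)^q\leq\sum_ma_m(\x)^q\leq\sum_mr_m(\x)^q\lesssim\sum_ms_m(\x)^q.
\end{equation}
By Cauchy--Schwarz along each path and~\eqref{eq:bessel},
\begin{equation}\label{eq:euclid}
s_m(\x)\lesssim\sqrt{\ell/m}\,|\x|,\qquad\text{and in particular}\qquad s_M(\x)\lesssim\kappa|\x|.
\end{equation}

\begin{proposition}\label{prop:typecotype}
For every finite sequence $\x$, the sum $Z=\sum_j\eps_jx_j$ satisfies
\[
\Bigl(\sum_j\|x_j\|^q\Bigr)^{1/q}\lesssim\|\x\|\lesssim\E\|Z\|\leq(\E\|Z\|^q)^{1/q}\lesssim\|\x\|\lesssim\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\]
In particular, $T_2(X_\ell)$ and $C_q(X_\ell)$ are bounded in terms of $q$.
\end{proposition}

Two of these inequalities are quick. Kahane's inequality gives $\E|Z|\gtrsim|\x|$ and $\E|\langle Z,w_\gamma\rangle|\gtrsim\sigma_\x(\gamma)$. Hence $\E a_m(Z)\gtrsim a_m(\x)$, and $\E\|Z\|\gtrsim\|\x\|$ by Jensen's inequality. Also $a_m(\x)^2\leq\sum_jr_m(x_j)^2$, so the triangle inequality in $\ell_{q/2}$ and~\eqref{eq:hardy} give $\|\x\|^2\lesssim\sum_j\|x_j\|^2$. The two remaining estimates are proved in the next two subsections.

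\subsection{Type}

We prove that $(\E\|Z\|^q)^{1/q}\lesssim\|\x\|$. Put $\theta_d=2^d$ for $d\leq0$ and $\theta_d=\sqrt{1+d}$ for $d>0$. We claim that for $m=2^a\leq M$ and $R=M/m$,
\begin{equation}\label{eq:level}
\E a_m(Z)\lesssim\sum_{i=0}^{\log_2M}\theta_{i-a}\,s_{2^i}(\x)+\kappa|\x|(1+\log R)^{3/2}.
\end{equation}
To see that this suffices, note that monotonicity and Kahane's inequality give
\[
\E\|Z\|^q\lesssim|\x|^q+\sum_{a=0}^{\log_2M}\bigl(2^{a/q}\,\E a_{2^a}(Z)\bigr)^q.
\]
Multiply~\eqref{eq:level} by $2^{a/q}$. The first term becomes a convolution of the sequence $(2^{i/q}s_{2^i}(\x))_i$, whose $\ell_q$ norm is $\lesssim\|\x\|$, with the summable kernel $2^{-d/q}\theta_d$. By~\eqref{eq:par}, the second term becomes at most $|\x|R^{-1/q}(1+\log R)^{3/2}$, which is summable over dyadic $R$. Young's inequality gives the desired bound. We prove~\eqref{eq:level} in three steps.

\paragraph*{Choosing a forest:} For each sign vector $\eps$ choose $m$ disjoint short paths that attain $a_m(Z)$. Let $b(\eps)\in\{0,\pm1\}^N$ equal the sign of $\langle Z,w_\gamma\rangle$ on each chosen path $\gamma$ (say $+1$ for zero), and vanish elsewhere. Then $m\,a_m(Z)=\langle Z,Wb\rangle$. Put $p_v=\Pr[b_v\neq0]$, so that $\sum_vp_v\leq m\ell$.

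Sample $R^2$ independent copies of $\eps$, and let $\Gamma$ be the union of the $mR^2=RM$ paths chosen for them. Since $\sqrt p\,(1-p)^{R^2}\leq1/R$,
\[
\E\sum_{v\notin\Gamma}p_v^{3/2}=\sum_vp_v^{3/2}(1-p_v)^{R^2}\leq\frac{m\ell}{R}=m^2\kappa^2.
\]
Fix an outcome for which the sum is at most $m^2\kappa^2$, and apply Lemma~\ref{lem:forest} to its paths. We obtain a deterministic forest $F$ whose vertex set is a union of at most $3RM$ short paths, and
\begin{equation}\label{eq:light}
\sum_{v\notin V(F)}p_v^{3/2}\leq m^2\kappa^2.
\end{equation}
Write $b=b'+b''$, where $b'$ is the restriction of $b$ to $V(F)$.

\paragraph*{Outside the forest:} Let $\eta$ be as in~\eqref{eq:bonami} with $\rho^2=1/3$, and put $\bar b=\E[b''(\eps)\mid\eta]$. Since $\E[Z(\eta)\mid\eps]=\rho Z(\eps)$,
\[
\rho\,\E\langle Z(\eps),Wb''(\eps)\rangle=\E\langle Z(\eta),W\bar b\rangle\leq|\x|\,(\E|W\bar b|^2)^{1/2}.
\]
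The support of $\bar b$ may be too large for~\eqref{eq:bessel}, so we use Maurey's empirical method~\cite{P81}. Given $\eta$, let $\tilde b$ be the average of $R$ independent samples from the conditional law of $b''(\eps)$. It has conditional mean $\bar b$ and is supported on a union of $Rm=M$ short paths. Since $|b''|^2\leq m\ell$,
\[
|W\bar b|^2\leq\E[|W\tilde b|^2\mid\eta]\lesssim\E[|\tilde b|^2\mid\eta]\leq|\bar b|^2+m\ell/R=|\bar b|^2+m^2\kappa^2.
\]
By~\eqref{eq:bonami}, $\E\bar b_v^2\leq p_v^{3/2}$ for $v\notin V(F)$, while $\bar b$ vanishes on $V(F)$. With~\eqref{eq:light} this gives
\begin{equation}\label{eq:outside}
\E\langle Z,Wb''\rangle\lesssim m\kappa|\x|.
\end{equation}

\paragraph*{Inside the forest:} Put $z(v)=\langle Z,w_v\rangle$. By Lemma~\ref{lem:forest}(c), $\langle Z,Wb'\rangle$ is at most a sum of $|z(\gamma)|$ over at most $8m$ disjoint vertical paths.

Let $t_i$ be the largest $t$ such that $F$ has $2^i$ disjoint vertical paths with $\sigma_\x\geq t$, and let $t_i=0$ if $2^i>|V(F)|$. For $2^i\leq M$ we have $t_i\leq s_{2^i}(\x)$. For $2^i>M$ we have $t_i\leq s_M(\x)\lesssim\kappa|\x|$. Moreover, $V(F)$ is covered by $3R$ sets to which~\eqref{eq:bessel} applies, each of size at most $M\ell$. The triangle inequality and Cauchy--Schwarz therefore give
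\[
2^it_i\leq\sum_{v\in V(F)}\sigma_\x(\{v\})\lesssim R\sqrt{M\ell}\,|\x|=RM\kappa|\x|.
\]
Hence
\begin{equation}\label{eq:fine}
t_i\lesssim\kappa|\x|\min\{1,RM/2^i\}\qquad\text{for }2^i>M.
\end{equation}

By Lemma~\ref{lem:hit}, fewer than $2^i$ vertices meet all vertical paths with $\sigma_\x>t_i$. Taking unions, we get nested sets $U_i$ with $U_0=\emptyset$ and $|U_i|\leq2^{i+1}$, such that $\sigma_\x\leq t_i$ on vertical paths avoiding $U_i$. Apply Lemma~\ref{lem:chain} with $I$ so large that $t_I=0$. The remainder term vanishes. Because our paths are disjoint, level $i$ contributes at most twice the sum of the $8m$ largest values $\Delta_i(z,c)$, $c\in U_{i+1}$ (or of all of them, if there are fewer). These values come from at most $2^{i+3}$ Rademacher sums of variance at most $t_i^2$. By~\eqref{eq:top},
\[
\E\langle Z,Wb'\rangle\lesssim m\sum_{i\geq0}\theta_{i-a}t_i.
\]
By~\eqref{eq:fine}, and since $RM=R^22^a$, the terms with $2^i>M$ contribute $\lesssim m\kappa|\x|(1+\log R)^{3/2}$. Adding~\eqref{eq:outside} and dividing by $m$ proves~\eqref{eq:level}.

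\subsection{Cotype}

Assume that $\|\x\|=1$. We prove that $\sum_j\|x_j\|^q\lesssim1$. Since $\sum_j|x_j|^2\leq1$, by~\eqref{eq:hardy} it is enough to bound $\sum_j\sum_ms_m(x_j)^q$.

By~\eqref{eq:euclid}, $\sum_ms_m(x_j)^q\lesssim\ell^{q/2}|x_j|^q$. So the indices with $|x_j|^2\leq1/M$ contribute $\lesssim\ell^{q/2}M^{1-q/2}\leq1$. Let $J$ be the set of remaining indices. It has at most $M$ elements, and we may assume that it is nonempty. For $j\in J$ and $m\leq M$ choose $m$ paths that attain $s_m(x_j)$. Let $F$ be the forest that Lemma~\ref{lem:forest} gives for these at most $M^3$ paths.

Put $n_j(t)=|\{m\leq M:s_m(x_j)>t\}|$. We must show that
\begin{equation}\label{eq:integral}
\int_0^\infty t^{q-1}\sum_{j\in J}n_j(t)\,dt\lesssim1.
\end{equation}
Let $\omega=\max\{\kappa,s_M(\x)\}$, so that $\omega\leq1$ and $\omega\lesssim\kappa$. By~\eqref{eq:euclid}, $n_j(t)\lesssim\ell|x_j|^2/t^2$. Thus the range $t\leq64\omega$ contributes $\lesssim\ell\kappa^{q-2}=M\kappa^q\leq1$.

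Let $I\geq0$ be the largest integer with $2^{-I}\geq\omega$. For $0\leq i\leq I$ put $\nu_i=|\{m\leq M:s_m(\x)>2^{-i}\}|$. Then $\nu_0=0$ and $\sum_i2^{-iq}\nu_i\lesssim\sum_ms_m(\x)^q\leq1$. Also $\nu_i<M$, so there cannot be $\nu_i+1$ disjoint short paths with $\sigma_\x>2^{-i}$. By Lemma~\ref{lem:hit} there are nested sets $U_i\subseteq V(F)$ with $|U_i|\leq\nu_0+\cdots+\nu_i$, such that $\sigma_\x\leq2^{-i}$ on vertical paths avoiding $U_i$. With $z_j(v)=\langle x_j,w_v\rangle$ and the notation of Lemma~\ref{lem:chain}, we have
\begin{equation}\label{eq:budget}
\sum_{i<I}2^{-iq}|U_{i+1}|\lesssim1,\qquad\Delta_i(z_j,c)\leq2^{-i},\qquad\sum_j\Delta_i(z_j,c)^2\leq2\cdot4^{-i}.
\end{equation}

Fix $t>64\omega$ and $j\in J$. By Lemma~\ref{lem:forest}(c), the forest contains $n_j(t)$ disjoint vertical paths $\gamma$ with $|z_j(\gamma)|>t/8$. Apply Lemma~\ref{lem:chain} to one of them. The remainder is at most $2\cdot2^{-I}<4\omega<t/16$, and the levels with $2^{-i}\leq t/128$ contribute at most $t/32$. So the levels in $\mathcal I(t)=\{0\leq i<I:2^it<128\}$ contribute more than $t/32$.

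Put $\zeta=(q-2)/4$. Since $\sum_{i\in\mathcal I(t)}(2^it)^\zeta\lesssim1$, there are $i\in\mathcal I(t)$ and $c\in\gamma\cap U_{i+1}$ with $\Delta_i(z_j,c)\gtrsim t(2^it)^\zeta$. Disjoint paths give different pairs $(i,c)$. Therefore, by~\eqref{eq:budget},
\[
\sum_{j\in J}n_j(t)\lesssim\sum_{i\in\mathcal I(t)}\sum_{c\in U_{i+1}}\sum_{j}\frac{\Delta_i(z_j,c)^2}{t^2(2^it)^{2\zeta}}\lesssim\sum_{i\in\mathcal I(t)}|U_{i+1}|(2^it)^{-2-2\zeta}.
\]
As $2+2\zeta<q$, we have $\int_0^{128\cdot2^{-i}}t^{q-1}(2^it)^{-2-2\zeta}\,dt\lesssim2^{-iq}$. The first part of~\eqref{eq:budget} now gives~\eqref{eq:integral}. This completes the proof of Proposition~\ref{prop:typecotype}.

\subsection{The walk}

A vertex lies on at most one member of a disjoint family, so~\eqref{eq:detect} gives $a_m(w_v)\leq1/m+C\kappa$. Hence $\|w_v\|^q\lesssim1+M\kappa^q\lesssim1$. Let $\bar w$ be the average of $w_1,\ldots,w_N$. For a suitable $c_0=c_0(q)>0$, the function
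\[
f(v)=c_0(w_v-\bar w)
\]
is admissible for the uniform measure.

If $\lambda\geq1/2$, let $p=2\delta$ and $A=(1-p)I+pP$. If $\lambda<1/2$, let $p=\lceil\log_2(1/\lambda)\rceil$ and $A=P^p$. In both cases $A$ is symmetric, $\lambda(A)\leq\lambda$ and $p\leq3\log(1/\lambda)$. One step of the chain consists of $p$ moves of the simple random walk on average.

\begin{proposition}\label{prop:walk}
If $np\leq\ell/4$, then $\E\|f(Y_1)+\cdots+f(Y_n)\|\geq c_0n/4$.
\end{proposition}
\begin{proof}
For large $\ell$ we have $2C\kappa+\ell/N\leq1/4$, since $\kappa\leq\ell^{-1/q}$. By~\eqref{eq:detect}, for every short path $\gamma$,
\[
\Bigl\|\sum_{i\leq n}f(Y_i)\Bigr\|\geq\sum_{i\leq n}\langle f(Y_i),w_\gamma\rangle\geq c_0\bigl(|\{i\leq n:Y_i\in\gamma\}|-n/4\bigr).
\]
It suffices to show that $\E\max_\gamma|\{i\leq n:Y_i\in\gamma\}|\geq n/2$.

Each move applies one of the sixteen symbols $\varphi_j^{\pm1}$, chosen uniformly. Recording the symbols lifts the chain to a walk $\tilde Y_i$ on the Cayley tree of the free group on eight generators. Fix $i$. The reduced words $\tilde Y_i^{-1}\tilde Y_1$ and $\tilde Y_i^{-1}\tilde Y_n$ are independent, and each has a uniform first letter given that it is nonempty. The point $\tilde Y_i$ lies on the geodesic from $\tilde Y_1$ to $\tilde Y_n$ unless both words are nonempty and begin with the same letter. This has probability at most $1/16$.

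By Markov's inequality, fewer than $\ell$ moves are made with probability at least $3/4$. The first $\ell$ positions of the underlying simple walk lie in $G'$ except with probability at most $\ell/\sqrt N$. Suppose that both events occur. Then the geodesic has at most $\ell$ vertices, all of which the underlying walk visits. It projects to a non-backtracking walk in $G'$, which is a short path because of the girth. The expected maximum is therefore at least $n(15/16-1/4-\ell/\sqrt N)\geq n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $\ell=\lfloor(k/2)^{(q-2)/(2q-2)}\rfloor$. By~\eqref{eq:par}, $D\leq2\ell^{(2q-2)/(q-2)}\leq k$. Let $X$ be the $\ell_2$-sum of $X_\ell$ and a Euclidean space of dimension $k-D$, and apply Propositions~\ref{prop:typecotype} and~\ref{prop:walk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=\min\{\delta n,(1+k/(\delta n))^{1-2/q}\}$, so that $\Psi_q(n,k,\delta)=\sqrt{n\Lambda/\delta}$. Let $\ell=\lfloor\Lambda/64\rfloor$.

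Suppose first that $\ell$ is large enough for the construction. Then $k\geq\delta n$, and by~\eqref{eq:par},
\[
M\leq\frac1{32}\Bigl(1+\frac{k}{\delta n}\Bigr)\leq\frac{k}{16\delta n}.
\]
Let $n_0=\lfloor\ell/(8\delta)\rfloor$ and $R=\lfloor n/n_0\rfloor$. Then $\ell/(16\delta)\leq n_0\leq n$, so $n/(2n_0)\leq R\leq16\delta n/\ell$ and $RD\leq k$. Let $X$ be the $\ell_2$-sum of $R$ copies of $X_\ell$ and a Euclidean space of dimension $k-RD$. Divide the first $Rn_0$ times into consecutive blocks of length $n_0$. In the $j$th block let $f_i$ be $f$, placed in the $j$th copy, and afterwards let $f_i=0$. Proposition~\ref{prop:walk} applies to each block, so by Jensen's inequality
\[
\E\|S_n\|\geq\sqrt R\,c_0n_0/4\gtrsim\sqrt{nn_0}\gtrsim\sqrt{n\Lambda/\delta}.
\]

Otherwise $\Lambda\lesssim1$, and so $\Psi_q\lesssim\min\{n,\sqrt{n/\delta}\}$. Take $X=\ell_2^k$, the symmetric chain on $\{\pm1\}$ with second eigenvalue $\lambda$, and $f_i(v)=ve_1$. Then $\E|S_n|^2=\sum_{i,j}\lambda^{|i-j|}\gtrsim\min\{n^2,n/\delta\}$. For $i\leq j\leq i'\leq j'$ we have $\E Y_iY_jY_{i'}Y_{j'}=\lambda^{j-i}\lambda^{j'-i'}$, so $\E|S_n|^4\leq24(\E|S_n|^2)^2$. H\"older's inequality gives $\E|S_n|\gtrsim(\E|S_n|^2)^{1/2}$, as required.
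\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

As in~\cite{R25}, the comparison with a Gaussian comes from the majorizing measures theorem. In place of Bernstein's inequality we show that $S_n$ is subgaussian on the event that its empirical covariance is not too large. We may assume that $\lambda>0$ and that all $\mu_v>0$.

Let $B=E_\mu+\sqrt\lambda\,(I-E_\mu)$, acting coordinatewise on vector-valued functions. The next lemma follows the method of Le\'on and Perron~\cite{LP04,FJS21} and its matrix versions~\cite{GLSS18,NSW24}. See Kachaiev~\cite{K26} for a closely related formulation, and for an account of the use of~\cite{SBT17} in this setting, which is attributed there to Song.

\begin{lemma}\label{lem:product}
Let $H_1,\ldots,H_n$ map $[N]$ to Hermitian $d\times d$ matrices, and regard $e^{H_i}$ as a multiplication operator on $L_2(\mu;\mathbb C^d)$. Then $\E\tr\exp(\sum_iH_i(Y_i))\leq d\prod_i\|Be^{H_i}B\|$.
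\end{lemma}
\begin{proof}
By Corollary~3.3 of~\cite{SBT17} with $p=2$ and Jensen's inequality, there is a probability density $\beta_0$ on $\R$ such that, for all Hermitian matrices $H_i$,
\[
\tr\exp\Bigl(\sum_iH_i\Bigr)\leq\int\Bigl\|\prod_ie^{(1+\mathrm it)H_i/2}\Bigr\|_{\mathrm{HS}}^2\,\beta_0(t)\,dt.
\]
Fix $t$ and put $G_i(v)=e^{(1+\mathrm it)H_i(v)/2}$. On matrix-valued functions, with the $L_2(\mu)$ Hilbert--Schmidt inner product, define $(\mathcal D_i\Phi)(v)=G_i(v)\Phi(v)G_i(v)^*$. We have $A=BA'B$, where $A'=E_\mu+\lambda^{-1}(A-E_\mu)$ is a contraction, and $B$ fixes the constant function $I_d$. By the Markov property,
\[
\E\|G_1(Y_1)\cdots G_n(Y_n)\|_{\mathrm{HS}}^2=\langle I_d,\mathcal D_1A\mathcal D_2\cdots A\mathcal D_nI_d\rangle\leq d\prod_i\|B\mathcal D_iB\|.
\]
By Cauchy--Schwarz,
\[
|\langle\Phi',\mathcal D_i\Phi\rangle|^2=|\langle\Phi'G_i,G_i\Phi\rangle|^2\leq\E_\mu\tr(\Phi'e^{H_i}\Phi'^*)\cdot\E_\mu\tr(\Phi^*e^{H_i}\Phi).
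\]
Take $\Phi=B\Xi$ and $\Phi'=B\Xi'$ with $\Xi,\Xi'$ of norm one. Summing over the columns of $\Xi$ and of $\Xi'^*$ shows that each factor is at most $\|Be^{H_i}B\|$. So $\|B\mathcal D_iB\|\leq\|Be^{H_i}B\|$.
\end{proof}

\begin{lemma}\label{lem:mgf}
(a) If $h_1,\ldots,h_n:[N]\to\R$ have mean zero, then
\[
\E\exp\sum_i\Bigl(h_i(Y_i)-\frac2\delta h_i(Y_i)^2-\frac4\delta\E_\mu h_i^2\Bigr)\leq1.
\]
(b) If $F_1,\ldots,F_n$ map $[N]$ to symmetric $k\times k$ matrices with $0\preceq F_i\preceq I$, and $V=\sum_iF_i(Y_i)$, then
\[
\E\tr\exp\Bigl(\frac{\delta}{32}(V-8\,\E V)\Bigr)\leq k.
\]
\end{lemma}
\begin{proof}
In both cases we check that each factor in Lemma~\ref{lem:product} is at most $1$. We drop the index $i$. Write $\psi=\psi_0+\psi_1$ with $\psi_0$ constant and $\psi_1$ of mean zero, so that $B\psi=\psi_0+\sqrt\lambda\,\psi_1$. Norms of functions are taken in $L_2(\mu)$.

(a) Let $\chi=h\one_{|h|\leq\delta/2}$. Then $e^{h-2h^2/\delta}\leq1+\chi$, because $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$, and $h-2h^2/\delta\leq0$ when $|h|>\delta/2$. Also $\E_\mu\chi\leq2\|h\|^2/\delta$, since $\E_\mu h=0$. Therefore
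\begin{align*}
\langle B\psi,(1+\chi)B\psi\rangle&\leq\Bigl(1+\frac2\delta\|h\|^2\Bigr)\|\psi_0\|^2+2\|h\|\|\psi_0\|\|\psi_1\|+\Bigl(\lambda+\frac\delta2\Bigr)\|\psi_1\|^2\\
&\leq\Bigl(1+\frac4\delta\|h\|^2\Bigr)\|\psi_0\|^2+\|\psi_1\|^2\leq e^{4\|h\|^2/\delta}\|\psi\|^2.
\end{align*}

(b) Let $\theta=\delta/32$, $\bar F=\E_\mu F$ and $H=\theta F-8\theta\bar F$. Then $\|H(v)\|\leq1$ and $H^2\preceq2\theta^2F+128\theta^2\bar F$. Hence $e^H\preceq I+H+H^2\preceq I+2\theta F-4\theta\bar F$. Moreover,
\[
\langle B\psi,FB\psi\rangle\leq2\langle\psi_0,\bar F\psi_0\rangle+2\|\psi_1\|^2,\qquad\langle B\psi,\bar FB\psi\rangle\geq\langle\psi_0,\bar F\psi_0\rangle.
\]
So $\langle B\psi,e^HB\psi\rangle\leq\|\psi_0\|^2+(\lambda+4\theta)\|\psi_1\|^2\leq\|\psi\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Identify $X$ with $\R^k$ as in~\eqref{eq:john}, so that $|f_i(v)|\leq1$. Let $V=\sum_if_i(Y_i)f_i(Y_i)^*$ and $\Sigma=\E V$. The Gaussian sum that defines $L$ has covariance $\Sigma$. For integers $r\geq1$ put
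\[
b_r=32(\log k+r)/\delta,\qquad\Omega_r=\{V\preceq8\Sigma+b_rI\},\qquad Q_r=20(\Sigma+b_rI)/\delta.
\]
By Lemma~\ref{lem:mgf}(b), $\Pr[\Omega_r^c]\leq e^{-r}$. By Lemma~\ref{lem:mgf}(a) with $h_i=\langle u,f_i\rangle$,
\[
\E\bigl[e^{\langle u,S_n\rangle}\one_{\Omega_r}\bigr]\leq e^{\langle u,Q_ru\rangle}\qquad\text{for all }u\in\R^k.
\]
By Markov's inequality, $S_n\one_{\Omega_r}$ satisfies the hypothesis of Theorem~\ref{thm:tal}. With~\eqref{eq:john} this gives
\[
\bigl(\E\|S_n\|^2\one_{\Omega_r}\bigr)^{1/2}\lesssim\bigl(L+T_2(X)\sqrt{kb_r}\bigr)/\sqrt\delta.
\]
Set $\Omega_0=\emptyset$. The events $\Omega_r\setminus\Omega_{r-1}$ partition the probability space and have probability at most $e^{1-r}$. Applying Cauchy--Schwarz on each and summing proves~\eqref{eq:upper1}.

For~\eqref{eq:upper2}, let $R=\lceil k\log(2k)/(\delta n)\rceil$, and run $R$ independent copies $Y^{(1)},\ldots,Y^{(R)}$ of the chain in parallel. The product chain satisfies $\lambda(A^{\otimes R})\leq\lambda$. The vectors $S^{(j)}=\sum_{i\leq n}f_i(Y^{(j)}_{(j-1)n+i})$ are independent copies of $S_n$. For fixed signs, $\sum_j\eps_jS^{(j)}$ is a sum of $Rn$ admissible functions along the product chain. By Jensen's inequality, cotype, Kahane's inequality and~\eqref{eq:upper1},
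\[
R^{1/q}\,\E\|S_n\|\leq\E\Bigl(\sum_j\|S^{(j)}\|^q\Bigr)^{1/q}\lesssim C_q(X)\,\E\Bigl\|\sum_j\eps_jS^{(j)}\Bigr\|\lesssim C_q(X)T_2(X)\sqrt{Rn/\delta}.
\]
The last step uses $\sqrt{k\log2k}/\delta\leq\sqrt{Rn/\delta}$. Since $R\leq1+k\log(2k)/(\delta n)$ and $\|S_n\|\leq n$, this proves~\eqref{eq:upper2}.
\end{proof}

\subsection{A sharper bound for smooth spaces}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We use Gordin's martingale decomposition~\cite{G69} and Pisier's inequality~\cite{P75}, by which martingale differences in $X$ satisfy $\E\|\sum d_i\|^2\leq C(s)\sum\E\|d_i\|^2$. Let $t=\lceil\log(4k)/\delta\rceil$. If $n\leq t$, then $\|S_n\|\leq n\leq\sqrt{nt}$, so assume $n>t$. By John's theorem, $\|A^{rt}f_i\|_{L_2(\mu;X)}\leq\sqrt k\,\lambda^{rt}\leq2^{-r}$ for $r\geq1$. Extend the chain to a stationary chain indexed by $\mathbb Z$. Then
\[
f_i(Y_i)=\sum_{r\geq0}d_{i,r},\qquad d_{i,r}=(A^{rt}f_i)(Y_{i-rt})-(A^{(r+1)t}f_i)(Y_{i-(r+1)t}).
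\]
For fixed $r$, and $i$ in a fixed residue class modulo $t$, the $d_{i,r}$ are martingale differences with $L_2$ norm at most $2^{1-r}$. Summing over $r$ and the $t$ classes gives $\E\|S_n\|\leq C'(s)\,t\sqrt{\lceil n/t\rceil}\leq2C'(s)\sqrt{nt}$.
\end{proof}

\end{document}
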